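# Undecidability and instability of approximate causal identification

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study causal identification when some edges of the model are not known to be absent, but only to be $\epsilon$-weak in the sense of Schulman and Srivastava (2016). If deleting these edges makes an effect identifiable, then the observed distribution determines the effect to within $O(\epsilon)$. Our main result is that it is undecidable whether this bound can be improved. No algorithm separates the graphs on which the best possible error is $\Theta(\epsilon)$ from those on which it is $O(\epsilon^2)$, and no analogue of the do-calculus is complete for removing the first-order error. Further, when that error can be removed, the condition number of every estimator that removes it can exceed any computable function of the number of nodes. Both results hold for strictly positive distributions on finite sets. In contrast, when the weak edges are exactly the hidden edges, a polynomial-time graphical criterion decides whether the leading error term can be removed, and a well-conditioned formula removes it.

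## 1 Introduction

A causal effect can be computed from observational data only on the strength of assumptions. In the graphical framework of Pearl (1995), the assumptions are the edges missing from a graph. Their exact consequences are fully understood: the algorithms of Shpitser and Pearl (2006) and Huang and Valtorta (2008) decide in polynomial time whether an effect is identifiable, and the do-calculus derives a formula whenever it is.

In applications, however, an edge is usually left out because its influence is believed to be small. Schulman and Srivastava (2016) defined the strength of an edge and asked how much identifiability is lost, as a function of that strength, when the edge is put back. They proved that ignoring edges of strength $\epsilon$ amounts to an $O(\epsilon)$ perturbation of the data, and that identification formulas can amplify perturbations by a factor $\exp(N^{0.49})$ on $N$ nodes. They proposed classifying graphs by their sensitivity, using algorithms that look only at the graph.

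Ignoring the weak edges is only one of the options. Weak edges leave traces in the data, and a better formula may use these traces to cancel the error that the edges cause. A quantitative theory of identification should at least say when the first-order error can be cancelled, and at what numerical cost. We show that the first question is undecidable (Theorem 1.1), and that the answer to the second has no computable bound (Theorem 1.2). We also settle both questions, for the leading error term, in the classical setting where all hidden confounding is weak (Proposition 1.3).

### 1.1 Identification with weak edges

A *semi-Markovian graph* $G=(V,E,U,H)$ is a directed acyclic graph with observed nodes $V$, hidden nodes $U$, edges $E$ within $V$, and edges $H$ from $U$ to $V$. We put $N=|V|$, and write $u\leftrightarrow v$ if $u$ and $v$ have a common hidden parent.

A *model* on $G$ gives each node a finite range, gives the hidden nodes independent distributions, and gives each observed node a strictly positive *mechanism* $f_v(v\mid \mathrm{pa}(v))$. The joint law is the product of these factors, and the *observed distribution* $P$ is its marginal on $V$. The law $P(\cdot\mid \mathrm{do}(x))$ is obtained by dropping the mechanisms of $X$ and substituting $X=x$. The effect of $X$ on $Y$ is *identifiable* if $P$ determines $P(y\mid\mathrm{do}(x))$.

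**Definition 1.1 (Weak edges).** Following Schulman and Srivastava, an edge $u\to v$ is *$\epsilon$-weak* if changing the value of $u$ alone never changes $\log f_v$ by more than $\epsilon$. An *instance* $(G,R,X,Y)$ consists of a graph, a set $R\subseteq E\cup H$, and disjoint sets $X,Y\subseteq V$ such that the effect of $X$ on $Y$ is identifiable in $G'=G-R$. An *$\epsilon$-model* is a model on $G$ in which all edges of $R$ are $\epsilon$-weak. It is *$\eta$-positive* if all its mechanisms are at least $\eta$.

**Definition 1.2 (Ambiguity).** The *ambiguity* $W(\epsilon)$ of an instance is the supremum of $|P_1(y\mid \mathrm{do}(x))-P_2(y\mid \mathrm{do}(x))|$ over all $x,y$ and all pairs of $\epsilon$-models with the same observed distribution. We write $W_\eta(\epsilon)$ for this supremum over $\eta$-positive models. The instance is *first-order identifiable* if $W_\eta(\epsilon)=o(\epsilon)$ for every $\eta>0$.

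An *estimator* is any map from observed distributions to guesses for the numbers $P(y\mid\mathrm{do}(x))$. Up to a factor of two, $W(\epsilon)$ is the worst-case error of the best estimator, given unlimited data. Asymptotics are for $\epsilon\downarrow0$. The constants in our upper bounds on $W$ depend on the instance, but not on the ranges or the mechanisms.

### 1.2 Results

#### 1.2.1 Errors in the model

By Proposition 1.1 of Schulman and Srivastava, the observed and intervention distributions of an $\epsilon$-model are within a factor $e^{|R|\epsilon}$ of those of a model on $G'$. The identification formula for $G'$ uses only sums, products and quotients of positive numbers, so it amplifies relative errors by a bounded factor. Hence $W(\epsilon)=O(\epsilon)$ for every instance.

**Question 1.** *For which instances is this bound tight?*

**Theorem 1.1.** *There is an algorithm that converts a Turing machine $\mathcal M$, run on a blank tape, into an instance with single nodes $X$ and $Y$ such that the following hold.*

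*(a) If $\mathcal M$ accepts, then an explicit estimator has error $O(\epsilon^2)$ on all $\epsilon$-models. In particular, $W(\epsilon)=O(\epsilon^2)$.*

*(b) If $\mathcal M$ rejects, then $W_\eta(\epsilon)=\Theta(\epsilon)$ for some $\eta>0$. In particular, $W(\epsilon)=\Theta(\epsilon)$.*

*(c) If $\mathcal M$ does not halt, then $W_\eta(\epsilon)=o(\epsilon)$ for every $\eta>0$.*

The accepting and the rejecting machines are recursively inseparable. So no algorithm that always halts can distinguish ambiguity $\Theta(\epsilon)$ from ambiguity $O(\epsilon^2)$.

Moreover, the instance is first-order identifiable exactly when $\mathcal M$ does not reject. Thus the first-order identifiable instances are not recursively enumerable. *Every sound calculus for first-order identification whose proofs can be checked mechanically is incomplete.*

#### 1.2.2 Errors in the data

Call an estimator *first-order correct* if, for each $\eta>0$, its worst error on $\eta$-positive $\epsilon$-models is $o(\epsilon)$. The componentwise *condition number* of an estimator $\Phi$ at $P$ is

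$$\kappa_\Phi(P)=\limsup_{P'\to P}\frac{\mathrm{Rel}(\Phi(P),\Phi(P'))}{\mathrm{Rel}(P,P')},\qquad \mathrm{Rel}(a,a')=\max_i\frac{|a_i-a_i'|}{|a_i|}.$$

**Question 2.** *When first-order correct estimators exist, how well conditioned is the best one?*

For exactly identifiable effects, the argument before Question 1 gives a computable bound. In general there is none.

**Theorem 1.2.** *For every computable function $\Lambda$ there is an instance, with $N$ observed nodes, that has an estimator with error $O(\epsilon^2)$, but on which every first-order correct estimator $\Phi$ satisfies $\kappa_\Phi(P_0)\ge\Lambda(N)$. Here $P_0$ is the observed distribution of a fixed model on $G'$.*

On the same instances, the estimator $P(y)$ has error $O(\epsilon)$ and condition number at most $1$. Protection against errors in the model can therefore cost an uncomputably large number of bits of precision in the data. The perturbations in the proof are themselves observed distributions of $\epsilon$-models, which is why the bound applies to every estimator.

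We next describe a class in which neither difficulty occurs. Let $D$ be the set of observed nodes that have a directed path to $Y$ avoiding $X$, including the nodes of $Y$. A *fan* is a directed path $v_0\to\dots\to v_k\to w$, with $k\ge 0$, such that $v_0\in X$, $w\in D$, and $v_i\leftrightarrow w$ for every $i$. Fans can be found by one graph search for each $w$.

**Proposition 1.3.** *Suppose $R=H$. If there is a fan, then $W(\epsilon)=\Theta(\epsilon^2)$. Otherwise an explicit estimator has error $O(\epsilon^3)$, and its condition number at the observed distribution of any $\epsilon$-model is at most $4N^2+O(\epsilon^2)$.*

For example, take $X\to v\to Y$ with separate confounders $X\leftrightarrow Y$ and $v\leftrightarrow Y$. All four hidden edges are needed to destroy identifiability, yet the ambiguity has order $\epsilon^2$.

**Remark 1.1 (Earlier work).** Gordon, Kumar, Schulman and Srivastava (2021) give upper bounds and a characterization for the condition number of exactly identifiable effects, and show that equivalent formulas can differ in stability. Sankararaman, Louis and Goyal (2019) treat linear models, and Bellot (2026) studies instability due to the choice of estimator.

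Sensitivity analysis goes back to Cornfield et al. (1959). Ding and VanderWeele (2016) bound the bias from one confounder by a quantity of second order in its two strengths. Jiang, Wei and Kocaoglu (2023) instead restrict its entropy. Duarte et al. (2024) and Duarte (2026) compute sharp bounds and sensitivity curves for a *given* distribution by polynomial programming. Our questions also become decidable if all ranges are fixed. As in exact identification, we take the input to be the graph alone.

Identification with context-specific independences is NP-hard (Tikka, Hyttinen and Karvanen, 2019). Conditional independence implication is undecidable (Li, 2023; Kühne and Yashfe, 2022), even from two Bayesian networks (Li, 2024). Those undecidability proofs go through functional dependencies, which we do not use. Our treatment of a computation as a system of symmetric relations follows Post (1947). Our counterexamples use hidden parities, as do those of Shpitser and Pearl (2006); Evans (2018) uses related perturbations of the uniform distribution.

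## 2 Undecidable and ill-conditioned examples

In this section we prove Theorems 1.1 and 1.2. The plan is as follows.

To first order, the weak edges contribute unknown functions $a(\ell,r)$ of pairs of observed nodes. Conditioning on a pair of nodes gives a linear equation among these functions, unless we mask the pair with a weak confounder. The coefficients of the equations are conditional expectation operators. Products of such operators, acting on the two arguments of $a$, behave like two stacks, and eliminating unknowns runs a two-stack machine. The effect is determined to second order if the elimination ends at an unmasked pair.

### 2.1 The gadget

**Stack systems.** Let $\Gamma_1,\Gamma_2$ be finite directed graphs without loops or 2-cycles, each having a root with no incoming arc. We call their vertices *symbols*.

A *stack* $\alpha$ is a directed walk from a root. Its *top* is its last symbol, its *height* $|\alpha|$ is its number of arcs, and $\alpha^-$ is the stack with the top removed. A *position* is a pair of symbols $(\ell,r)\in\Gamma_1\times\Gamma_2$. A *configuration* is a pair of stacks, one in each graph. Its position is the pair of tops, and its height is the sum of the two heights.

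A *move* is an ordered pair of positions that agree in one coordinate and are joined by an arc in the other. It is a *push* if it follows the arc, and a *pop* otherwise. It *applies* to a configuration at its first position if appending one symbol (for a push) or removing one (for a pop) gives a configuration at its second position. The following routine simulation is proved in Appendix A.

**Lemma 2.1.** *From $\mathcal M$ one can compute graphs $\Gamma_1,\Gamma_2$ with roots $\bot_1,\bot_2$, a set of moves, and a set of rejecting positions at which no move starts, with the following properties.*

1. *At most one move applies to any configuration, and any configuration can be reached from only finitely many others.*
2. *If $\mathcal M$ halts after $t\ge1$ steps, then the run from $\omega_0=(\bot_1,\bot_2)$ ends at height $O(t)$, with an absolute constant, after at least $t^2/2$ pops. Its last position is rejecting if and only if $\mathcal M$ rejects.*
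3. *If $\mathcal M$ does not halt, then the run is infinite and its height tends to infinity.*

**Checks and links.** Fix a *gain* $\gamma\in\{1,2\}$. We enlarge the two graphs and single out two sets of positions, *checks* and *links*. All positions of the original system are checks. We add three kinds of components, each with its own new symbols.

- *Entry.* Add new roots $\rho_1,\rho_2$ and symbols $c_0,d_0$, with arcs $\rho_1\to\bot_1\to c_0$, $\rho_2\to\bot_2$ and $\rho_2\to d_0$. Stacks now start at $\rho_1$ and $\rho_2$.
- *Wire*, for a move in either direction between $(\ell,r)$ and $(m,r)$, where $\ell\to m$. Add a symbol $d$ with $r\to d$.
- *Doubler*, for a pop from $(m,r)$ to $(\ell,r)$. Add symbols $c,d,e$ with $\ell\to c$, $r\to d$ and $r\to e$.

Moves on the second stack are treated symmetrically. Each push gets a wire. Each pop gets a wire if $\gamma=1$, and a doubler if $\gamma=2$. Finally, for each symbol $v$ so far, add a symbol $v^\circ$ with the single arc $v\to v^\circ$.

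The middle column of the table lists all the links. The positions in the last column are declared to be checks, with $u$ ranging over all in-neighbours of $m$.

| Component | Link | Checks near the link |
|---|---|---|
| Entry | $(\rho_1,\rho_2^\circ)$ | $(\rho_1,\rho_2)$ |
| | $(\rho_1^\circ,d_0)$ | $(\rho_1,\rho_2),\ (\rho_1,d_0)$ |
| | $(\bot_1,d_0^\circ)$ | $(\rho_1,d_0),\ (\bot_1,d_0)$ |
| | $(c_0,d_0)$ | $(\bot_1,d_0),\ (c_0,\rho_2)$ |
| | $(c_0^\circ,\bot_2)$ | $(c_0,\rho_2),\ (c_0,\bot_2)$ |
| | $(c_0,\bot_2^\circ)$ | $(c_0,\bot_2),\ (\bot_1,\bot_2)$ |
| Wire | $(m^\circ,d)$ | $(m,r),\ (m,d)$ |
| | $(m,d^\circ)$ | $(m,d),\ (u,d)$ |
| | $(\ell^\circ,d)$ | $(\ell,d),\ (\ell,r)$ |
| Doubler | $(m^\circ,d)$ | $(m,r),\ (m,d)$ |
| | $(m,d^\circ)$ | $(m,d),\ (u,d)$ |
| | $(c,d^\circ)$ | $(\ell,d),\ (c,d)$ |
| | $(c^\circ,d)$ | $(c,d),\ (c,r)$ |
| | $(m^\circ,e)$ | $(m,r),\ (m,e)$ |
| | $(m,e^\circ)$ | $(m,e),\ (u,e)$ |
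| | $(c,e)$ | $(c,r),\ (\ell,e),\ (\ell,r)$ |

Two positions are *near* if in each coordinate their symbols are equal or joined by an arc in either direction. Each row lists *all* the checks near its link. To verify this, note that no check involves a symbol $v^\circ$, and that the new symbols of a component occur only in that component's checks. The table shows the following property.

> **(F)** If a check is near a link, then each symbol of the link equals the corresponding symbol of the check or is an out-neighbour of it.

Let $\lambda_0$ be the unique configuration at the first link of the table. No other link involves $\rho_1$, and no link involves $\rho_2$.

A *potential* is a real function $\varphi$ on configurations that vanishes unless the position is a check. For a configuration $\lambda=(\alpha,\beta)$ at a link, put

$$\partial\varphi(\lambda)=\varphi(\alpha,\beta)-\varphi(\alpha^-,\beta)-\varphi(\alpha,\beta^-)+\varphi(\alpha^-,\beta^-).$$

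For $\lambda_0$ the terms with $\alpha^-$ are omitted, so $\partial\varphi(\lambda_0)=-\varphi(\rho_1,\rho_2)$.

**Lemma 2.2.** *Let $\omega$ be a configuration on the run, reached after $k$ pops.*

*(i) There are coefficients $q_\lambda$, finitely many of them nonzero, with $q_{\lambda_0}=1$ and $\sum_\lambda q_\lambda\,\partial\varphi(\lambda)=\gamma^{-k}\varphi(\omega)$ for every potential $\varphi$.*

*(ii) If $\omega$ is not rejecting, there is a finitely supported potential $\varphi$ that vanishes at rejecting positions, with $\partial\varphi(\lambda_0)=1$. If the run ends at $\omega$, then $\partial\varphi$ vanishes elsewhere. Otherwise it is nonzero at one further configuration $\lambda_\omega$, where $|\lambda_\omega|\ge|\omega|$, and $|\partial\varphi(\lambda_\omega)|=1$ if $\gamma=1$.*

*Proof.* The configurations at the links and new checks of a wire or doubler split into *copies*, one for each configuration $(\alpha,\beta)$ at $(m,r)$. If $\alpha^-$ has top $\ell$, the copy is *complete* and corresponds to one application of the move. Otherwise the copy has only the links that begin with $m$ or $m^\circ$, and the only original configuration it meets is $(\alpha,\beta)$.

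At the last link of a doubler, $\partial\varphi$ has the form $\varphi(\ell,r)-\varphi(c,r)-\varphi(\ell,e)$. At $(c_0,d_0)$ it is minus the sum of the two listed values. At every other link except the first, it is a difference of two values.

(i) Consider the span of the linear forms $\partial\varphi(\lambda)$ with $\lambda\neq\lambda_0$. By the entry, it contains $\varphi(\omega_0)-\partial\varphi(\lambda_0)$. If a move takes $\nu$ to $\nu'$, it contains $\varphi(\nu')-\varphi(\nu)$ in the case of a wire, and $\varphi(\nu')-2\varphi(\nu)$ in the case of a doubler. Combine these along the run.

(ii) The original configurations from which $\omega$ can be reached form a finite tree $\mathcal T$, by Lemma 2.1 and because the run never repeats. None of them is rejecting. For $\nu\in\mathcal T$, put $\varphi(\nu)=\gamma^{k-j}$, where $j$ is the number of pops from $\nu$ to $\omega$. Put $\varphi=0$ on the other original configurations. Then $\varphi(\omega_0)=1$.

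In the entry, use the value $-1$ at $(\rho_1,\rho_2)$, $(\rho_1,d_0)$ and $(\bot_1,d_0)$, and the value $1$ at the two checks involving $c_0$. On the new checks of a complete copy, use the value of the configuration where its move starts. On those of an incomplete copy, use $\varphi(\alpha,\beta)$.

A move starts in $\mathcal T$ if and only if it ends in $\mathcal T$, with the exception of the move out of $\omega$. So, apart from $\lambda_0$, the only nonzero value of $\partial\varphi$ is in the copy for that move, at the link next to its target. □

**The causal graph.** The observed nodes are the symbols of $\Gamma_1$ and $\Gamma_2$, four nodes $X,B,C,Y$, a *reader* $A_{\ell r}$ for each link $(\ell,r)$, and a *mask* $M_{\ell r}$ for each position $(\ell,r)$ that is rejecting or is not a check. Every $\leftrightarrow$ below stands for a separate hidden node with two children.

- $u\leftrightarrow v$ for each arc $u\to v$ of $\Gamma_1$ or $\Gamma_2$. The arcs themselves are not edges of $G$.
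- $\ell\to A_{\ell r}\leftarrow r$ for each reader, and $\ell\leftrightarrow M_{\ell r}\leftrightarrow r$ for each mask.
- $v\to C$ and $v\leftrightarrow C$ for each reader or mask $v$.
- $C\leftrightarrow B\to X\to\rho_1$, and $B\leftrightarrow r\leftrightarrow X$ for $r\in\{\rho_2,\rho_2^\circ\}$.
- $C\to Y\leftarrow\rho_2$.

The set $R$ consists of the three edges into $X$, together with the two edges into each reader or mask that come from the second item. In $G'$ there is no directed path from $X$ to $Y$, so the effect is identified there by $P(y)$.

### 2.2 Identification on the gadget

Fix an $\epsilon$-model. For each node $v$ with incoming edges in $R$, let $f^0_v$ be $f_v$ with the tails of those edges frozen at arbitrary values. This gives a model on $G'$, whose joint law we denote by $P^0$. Put $g_v=f_v/f_v^0-1$. Then $g_v=O(\epsilon)$, and $g_v$ has mean zero when $v$ is drawn from $f^0_v$.

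The joint law of the original model is $P^0\prod_v(1+g_v)$. Hence, for any $[0,1]$-valued $J$ and any event $\mathcal E$ of positive probability,

$$\mathbb E[J\mid\mathcal E]=\mathbb E^0[J\mid\mathcal E]+\sum_v\mathrm{Cov}^0(J,g_v\mid\mathcal E)+O(\epsilon^2).\tag{1}$$

Since $X$ has no parents in $G'$, the same holds under $\mathrm{do}(x)$ if on the right we also condition on $X=x$ and omit the term $v=X$.

Under $P^0$ the following three blocks are independent, being disjoint ancestral sets of $G'$:

- the *left block*: $X$, the symbols of $\Gamma_1$, and the hidden parents of those symbols;
- the *right block*: the symbols of $\Gamma_2$ and their hidden parents;
- the *centre*: $C$, its hidden parents, the readers and the masks.

The parents of $B$ lie in the right block and the centre.

Fix values $x,y$ of $X,Y$ and a value $z$ of $\rho_2$. Let $J=P(y\mid C,\rho_2=z)$, regarded as a function of $C$ alone, and let $\pi=\mathbb E^0J$. For each link, define

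$$a_{\ell r}(v,w)=\mathbb E^0[(J-\pi)\,g_{A_{\ell r}}\mid \ell=v,\ r=w]=O(\epsilon).$$

If $\mathcal E$ depends only on the left and right blocks, the term of $A_{\ell r}$ in (1) is $\mathbb E^0[a_{\ell r}\mid\mathcal E]$. Likewise, the term of $M_{\ell r}$ is the conditional expectation of a function of the two hidden nodes that it shares with $\ell$ and $r$.

For an arc $u\to v$, let $K_{uv}$ be the stochastic matrix $P^0(v=\cdot\mid u=\cdot,X=x)$. To each stack we attach a signed measure on the range of its top:

$$\mu_{\rho_1}=P^0(\rho_1=\cdot\mid X=x)-P^0(\rho_1=\cdot),\qquad \mu_{\rho_2}=P^0(\rho_2=\cdot)-\mathbf 1_z,\qquad \mu_{\alpha v}=-\mu_\alpha K_{uv},$$

where $u$ is the top of $\alpha$ and $\mathbf 1_z$ is the point mass at $z$. Each $\mu_\alpha$ has total mass zero and $\ell_1$ norm at most $2$.

For a configuration $\nu=(\alpha,\beta)$ at position $(\ell,r)$, put $\mu_\nu=\mu_\alpha\otimes\mu_\beta$ and

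$$F_\nu(v,w)=\mathbb E[J\mid X=x,\ \ell=v,\ r=w].$$

If the position is a link, put $h_\nu=\langle\mu_\nu,a_{\ell r}\rangle$. Let $\hat\mu_\nu$ be defined like $\mu_\nu$, with $P$ in place of $P^0$. Both $\hat\mu_\nu$ and $F_\nu$ are functions of the observed distribution.

**Lemma 2.3.** *If $\varphi$ is a finitely supported potential that vanishes at rejecting positions, then*

$$\sum_\nu\varphi(\nu)\langle\hat\mu_\nu,F_\nu\rangle=\sum_\lambda\partial\varphi(\lambda)\,h_\lambda+O(\epsilon^2),$$

*with a constant depending only on the instance and $\varphi$.*

*Proof.* Let $\nu$ be in the support of $\varphi$, at position $(\ell,r)$. The difference $\hat\mu_\nu-\mu_\nu$ has total mass zero and norm $O(\epsilon)$, while $F_\nu-\pi=O(\epsilon)$. So we may replace $\hat\mu_\nu$ by $\mu_\nu$.

Expand $F_\nu$ by (1). The measure $\mu_\nu$ annihilates every function of $v$ alone and every function of $w$ alone. This removes the following terms.

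- The constant $\pi$.
- The term of $X$. With $X=x$ substituted, $(J,g_X)$ is independent of the left block.
- The term of each mask $M_{\ell'r'}$. There is no mask at $(\ell,r)$, so suppose $\ell'\ne\ell$; the case $r'\neq r$ is the same. The hidden node shared by $\ell'$ and the mask is independent of $(X,\ell)$, so the term does not depend on $v$.
- The term of each reader $A_{\ell'r'}$ whose link is not near $(\ell,r)$. Distinct symbols that are not joined by an arc are independent given $X$, so the term does not depend on both $v$ and $w$.

By (F), the remaining readers correspond exactly to the link configurations $\lambda$ obtained from $\nu$ by appending at most one symbol to each stack. Since the left and right blocks are independent, such a reader contributes $(-1)^{|\lambda|-|\nu|}h_\lambda$. Multiply by $\varphi(\nu)$ and sum over $\nu$. □

The next lemma shows that $h_{\lambda_0}$ is the only first-order part of the effect that cannot be read off directly.

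**Lemma 2.4.** *With $b$ ranging over the values of $B$,*

$$\mathbb E[J\mid z,\mathrm{do}(x)]=\sum_bP(b)\,\mathbb E[J\mid x,b]+\mathbb E[J\mid z]-\mathbb E[J]+h_{\lambda_0}+O(\epsilon^2).$$

*Proof.* Keeping $J$ fixed, let

$$\Delta(x',z')=\sum_{v\neq X}\mathbb E^0[(J-\pi)g_v\mid X=x',\rho_2=z'].$$

A dot in place of an argument will denote its average under $P^0$. By (1), the left side of the lemma is $\pi+\Delta(x,z)+O(\epsilon^2)$. Only the term of the reader at $(\rho_1,\rho_2^\circ)$ depends on $x'$, so

$$\Delta(x,z)-\Delta(x,\cdot)-\Delta(\cdot,z)+\Delta(\cdot,\cdot)=h_{\lambda_0}.$$

Under $P^0$, the node $X$ is independent of $C$, $B$, $\rho_2$ and the hidden nodes taken together. So the term of $X$ in (1) vanishes for $\mathbb E[J\mid z]$ and for $\mathbb E[J]$. Up to $O(\epsilon^2)$, these two quantities are therefore $\pi+\Delta(\cdot,z)$ and $\pi+\Delta(\cdot,\cdot)$.

Now condition on $(x,b)$. Then $g_X$ is a function of the two hidden parents of $X$. Under $P^0$ these are independent of $(X,B,C)$, so the term of $X$ vanishes again. For $v\ne X$ we have $\mathbb E^0[g_v\mid x,b]=0$, since $X$ and $B$ are not descendants of $v$. Finally, $P(b)=P^0(b)=P^0(b\mid x)$. Hence

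$$\sum_bP(b)\,\mathbb E[J\mid x,b]=\pi+\Delta(x,\cdot)+O(\epsilon^2).$$

Combining these expressions proves the lemma. □

*Proof of Theorem 1.1(a) and (c).* We use $\gamma=1$, but the proof of (a) works for either gain. Take $\varphi$ from Lemma 2.2(ii), and define

$$\Phi(P)=\sum_zP(z)\Big(\sum_bP(b)\,\mathbb E[J\mid x,b]+\mathbb E[J\mid z]-\mathbb E[J]+\sum_\nu\varphi(\nu)\langle\hat\mu_\nu,F_\nu\rangle\Big),$$

where $J$, $\hat\mu_\nu$ and $F_\nu$ depend on $z$ as above. The parents of $Y$ are $C$ and $\rho_2$, and $\rho_2$ is not a descendant of $X$. So $P(y\mid\mathrm{do}(x))=\sum_zP(z)\,\mathbb E[J\mid z,\mathrm{do}(x)]$. Lemmas 2.3 and 2.4 give

$$\Phi(P)-P(y\mid\mathrm{do}(x))=\sum_zP(z)\sum_{\lambda\ne\lambda_0}\partial\varphi(\lambda)\,h_\lambda+O(\epsilon^2).\tag{2}$$

If $\mathcal M$ accepts, take $\omega$ to be the end of the run. The sum in (2) vanishes, which proves (a).

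If $\mathcal M$ does not halt, take any $\omega$ on the run. The inner sum in (2) is $\pm h_{\lambda_\omega}$. In an $\eta$-positive model, every entry of $K_{uv}$ is an average of values of $f_v$, and so is at least $\eta$. Such a matrix shrinks the $\ell_1$ norm of a measure of total mass zero by a factor at most $1-\eta$. Therefore

$$\limsup_{\epsilon\downarrow 0}W_\eta(\epsilon)/\epsilon=O\big((1-\eta)^{|\omega|}\big),$$

with a constant independent of $\omega$. Letting $|\omega|\to\infty$ proves (c). □

### 2.3 The adversarial model

We build models in which each observed node is a vector of $\pm1$ bits. A node with no bits is constant. We write $s_\sigma$ for the value of the bit $\sigma$.

Borrowing a term from statistical mechanics, we define a *polymer* $p$ to consist of:

- a nonempty set of bits;
- a spanning tree on this set, each edge of which joins bits of two nodes with a common hidden parent;
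- for each of its bits $\sigma$, a coefficient $c_{p\sigma}$, which may depend on the observed parents of the node holding $\sigma$.

Its *weight* is $\prod_{\sigma\in p}s_\sigma c_{p\sigma}$. The *partition function* of a list of polymers is the sum, over all families of pairwise disjoint polymers from the list, of the product of their weights.

**Lemma 2.5.** *Suppose a finite list of polymers has $\sum_p|c_{p\sigma}|\le1/2$ for each bit $\sigma$. Then there is a model whose observed distribution is the uniform distribution times the partition function. In this model the bits of a node are independent given its parents, with laws of the form $\frac12(1+s_\sigma\sum_p\pm c_{p\sigma})$. The law under $\mathrm{do}(x)$ is obtained in the same way after discarding the bits of $X$ and the polymers containing them.*

*Proof.* For each tree edge of each polymer, place a new independent uniform sign in the corresponding hidden parent. Let $\xi_{p\sigma}$ be the product of the signs on the edges of $p$ at $\sigma$. Give $\sigma$ the law $\frac12(1+s_\sigma\sum_p\xi_{p\sigma}c_{p\sigma})$.

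When the product of these laws is expanded, each bit selects either the term $1$ or a polymer. Averaging over the signs kills a term unless, for each edge of each polymer $p$, both ends select $p$ or neither does. Since trees are connected, the surviving terms are exactly the disjoint families. Under $\mathrm{do}(x)$, the bits of $X$ select nothing. □

Suppose now that $\mathcal M$ halts. Let $\omega=(\alpha^*,\beta^*)$ be the end of the run, reached after $k$ pops, and take the $q_\lambda$ from Lemma 2.2(i). Let $T_i$ be the finite tree of all prefixes of the $\Gamma_i$-stacks in configurations $\lambda$ with $q_\lambda\neq0$.

For each stack in $T_1\cup T_2$, put one bit in the node at its top. All nodes other than symbols are single bits. The nodes $\rho_1$, $\rho_2$ and $\rho_2^\circ$ also hold one bit each, and we use their names for those bits.

**The background.** Let $\theta=1/(4N)^2$. We use the following polymers.

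- Each edge of $T_1$ or $T_2$, with both coefficients $\sqrt\theta$.
- The single bit $\rho_1$, with coefficient $\theta X$.
- The single bit $Y$, with coefficient $\frac12Cs_{\rho_2}$.

A stack has fewer than $N$ neighbours in its tree, so its coefficients so far total at most $1/4$ in absolute value.

For $S\subseteq T_i$, let $\Xi_i(S)$ be the partition function of the background polymers in $T_i$ that avoid $S$. Put $\Xi_i=\Xi_i(\emptyset)$ and $[S]=\Xi_i(S)\prod_{\sigma\in S}s_\sigma$. Below, $\tau$ and $\tau'$ range over the neighbours of $\sigma$. For $\sigma\notin S$ with $\sigma\ne\rho_1$, we have

$$\Xi_i(S)=\Xi_i(S\cup\{\sigma\})+\theta\sum_{\tau\notin S}s_\sigma s_\tau\,\Xi_i(S\cup\{\sigma,\tau\}).$$

For $\sigma=\rho_1$ the first term on the right has an extra factor $1+\theta Xs_\sigma$. Using this with $S=\emptyset$ and then with $S=\{\tau\}$ gives, for $\sigma\ne\rho_1$,

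$$s_\sigma\Xi_i=[\sigma]+\theta\sum_\tau[\tau]-\theta^2\sum_{\tau\ne\tau'}[\sigma,\tau,\tau'],\tag{3}$$

where the last sum is over ordered pairs. For $\sigma=\rho_1$ it gives

$$s_\sigma\Xi_1=\theta X\Xi_1+(1-\theta^2)[\sigma]+\theta\sum_\tau[\tau]-2\theta^2X\sum_\tau[\sigma,\tau]-\theta^2\sum_{\tau\ne\tau'}[\sigma,\tau,\tau'].\tag{4}$$

Rescale by putting $\zeta_\sigma=(-\theta)^{-|\sigma|}[\sigma]$ and $\hat s_\sigma=(-\theta)^{-|\sigma|}s_\sigma$, except that $\hat s_{\rho_1}=s_{\rho_1}/(1-\theta^2)$. Let $\theta'=\theta/(1-\theta^2)$. Up to terms $[S]$ in which $S$ contains a child of $\sigma$, equations (3) and (4) become

$$\hat s_\sigma\Xi_i=\zeta_\sigma-\zeta_{\sigma^-}\quad(\sigma\text{ not a root}),\qquad \hat s_{\rho_1}\Xi_1=\zeta_{\rho_1}+\theta'X\Xi_1 .$$

Call a product $[S_1][S_2]$ *maskable* if the sets $S_i\subseteq T_i$ are connected and contain stacks $\sigma_1,\sigma_2$ whose tops form a position with a mask. If $\rho_1\in S_1$, we also call $X[S_1][S_2]$ maskable.

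Expand $\hat s_\alpha\hat s_\beta\Xi_1\Xi_2$ for a link configuration $(\alpha,\beta)$. A product $[S_1][S_2]$ containing a child of $\alpha$ or of $\beta$ is maskable. Indeed, that child and any stack of the other set give a position near the link, and by (F) and the absence of loops and 2-cycles this position is not a check. A product $\zeta_\sigma\zeta_{\sigma'}$ whose position is not a check is also maskable.

Now apply Lemma 2.2(i) to the potential that equals $\zeta_\sigma\zeta_{\sigma'}$ at each check configuration $(\sigma,\sigma')\in T_1\times T_2$. Since $\rho_2^\circ$ has no children, we obtain

$$\sum_{\lambda=(\alpha,\beta)}q_\lambda\,\hat s_\alpha\hat s_\beta\,\Xi_1\Xi_2=\gamma^{-k}\zeta_{\alpha^*}\zeta_{\beta^*}+\theta'X\,\Xi_1(\zeta_{\rho_2^\circ}-\zeta_{\rho_2})+L,\tag{5}$$

where $L$ is a linear combination of maskable products.

**The perturbation.** We add polymers of three kinds. All contain the bit $C$, so a disjoint family has at most one of them. The partition function will thus have the form

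$$\big(1+\tfrac12YCs_{\rho_2}\big)\big(\Xi_1\Xi_2+\delta\,C\,\Psi\big),\tag{6}$$

where each added polymer contributes one term to $\Psi$. We give the coefficients up to constant factors; those not mentioned are constants.

1. For a link configuration $(\alpha,\beta)$ with reader $A$, take the edge $A$–$C$, with coefficient $\delta s_\alpha s_\beta$ at $A$ and coefficient $A$ at $C$. It contributes $s_\alpha s_\beta\Xi_1\Xi_2$.
2. For a maskable product with mask $M$, take the subtrees $S_1,S_2$ and the edges $\sigma_1$–$M$, $\sigma_2$–$M$ and $M$–$C$. Use coefficient $\delta$ at $M$, coefficient $M$ at $C$, and, if needed, coefficient $X$ at $\rho_1$. It contributes that product.
3. For $r\in\{\rho_2,\rho_2^\circ\}$, take the path $X$–$r$–$B$–$C$, with coefficient $\delta B$ at $X$. It contributes $X\Xi_1[r]$.

Choose the constant factors in the coefficients without $\delta$ to be nonzero and small enough for Lemma 2.5. The constant multiplying $\delta$ is still free, so each polymer can contribute any prescribed multiple of its term.

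For small $\delta\ge0$, Lemma 2.5 gives a model, whose observed distribution we call $P_\delta$. All coefficients at $X$, at the readers and at the masks are $O(\delta)$, so this is an $O(\delta)$-model. For $\delta=0$ it is a model on $G'$. Every bit takes each value with conditional probability at least $1/4$, so the model is $\eta$-positive for an $\eta$ independent of $\delta$.

Use the first kind of polymer to contribute the left side of (5). Use the other two kinds to cancel the last two terms on the right. This leaves

$$\Psi=\gamma^{-k}\zeta_{\alpha^*}\zeta_{\beta^*}.\tag{7}$$

If $\mathcal M$ rejects, this product is maskable too, and we cancel it to get $\Psi=0$.

Under $\mathrm{do}(X=1)$ the polymers of the third kind disappear, so $\Psi$ gains the term $\theta'\Xi_1(\zeta_{\rho_2^\circ}-\zeta_{\rho_2})$. The uniform averages of $\Xi_1$ and $s_{\rho_2}\zeta_{\rho_2}$ are $1$, while those of $\zeta_{\alpha^*}$ and $s_{\rho_2}\zeta_{\rho_2^\circ}$ are $0$. Whether $\mathcal M$ accepts or rejects, (6) therefore gives

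$$P_\delta(Y=1\mid\mathrm{do}(X=1))=\tfrac12\big(1-\tfrac12\theta'\delta\big).\tag{8}$$

*Proof of Theorem 1.1(b).* Here $\Psi=0$, so $P_\delta=P_0$ exactly. Take $\delta$ to be a small constant multiple of $\epsilon$. By (8), $W_\eta(\epsilon)=\Omega(\epsilon)$. The bound $W(\epsilon)=O(\epsilon)$ holds for every instance. □

*Proof of Theorem 1.2.* Take $\gamma=2$ and a machine that accepts after $t$ steps. Section 2.2 gives an estimator with error $O(\epsilon^2)$.

As in Lemma 2.5, $\Xi_i$ is an average over signs of a product with one factor, at least $1/2$, for each bit of $T_i$. Omitting the factor for $\sigma$ gives $\Xi_i(\{\sigma\})$. Hence $|[\sigma]|\le2\,\Xi_i$, and (6) and (7) give

$$0<\mathrm{Rel}(P_0,P_\delta)\le4\delta\,2^{-k}\theta^{-|\omega|}.$$

A first-order correct estimator $\Phi$ is exact at $P_0$, and at $P_\delta$ it is within $o(\delta)$ of (8). Letting $\delta\downarrow0$, we get

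$$\kappa_\Phi(P_0)\ge 2^{k-3}\theta^{|\omega|+1}\ge 2^{\,t^2/2-O(t\log N)},$$

where the last step uses Lemma 2.1 and the constant is absolute.

Suppose the right side were less than $\Lambda(N)$ for every accepting machine. Then $t$ would be bounded by a computable function of the machine, and acceptance would be decidable. So some accepting machine gives the required instance. □

## 3 A well-conditioned class

We now prove Proposition 1.3. Here $G'$ has no confounding, and the operators that we need can be applied once each, in reverse topological order.

*Proof of Proposition 1.3.* Let $\bar f_v$ be the average of $f_v$ over the hidden nodes, and put $g_v=f_v/\bar f_v-1=O(\epsilon)$. Then $g_v$ has mean zero over the hidden nodes, and also when $v$ is drawn from $\bar f_v$.

Let $m_{uv}$ be the average of $g_ug_v$ over the hidden nodes. It is $O(\epsilon^2)$, it vanishes unless $u\leftrightarrow v$, and it depends only on $u$, $v$ and their observed parents. Fix a topological order. For $S\subseteq V$, let $Q[S]$ be the average of $\prod_{v\in S}f_v$ over the hidden nodes. Expanding the product gives

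$$\log Q[S]=\sum_{w\in S}\Big(\log\bar f_w+\sum_{u\in S,\ u<w}m_{uw}\Big)+O(\epsilon^3).\tag{9}$$

For an initial segment $S$, the function $Q[S]$ is the marginal of $P$ on $S$. So

$$c_w:=\log P(w\mid\text{predecessors of }w)=\log\bar f_w+\sum_{u<w}m_{uw}+O(\epsilon^3).\tag{10}$$

Also, $P(y\mid\mathrm{do}(x))$ is the sum of $Q[D]$ over the values of $D\setminus Y$. Replacing $\log Q[D]$ by $\sum_{w\in D}c_w$ shows that $W(\epsilon)=O(\epsilon^2)$ in all cases.

**No fan.** For $w\in D$, let $S_w$ consist of $w$ and the nodes of all directed paths $v_0\to\dots\to v_k\to w$ with every $v_i\leftrightarrow w$. As there is no fan, $S_w$ avoids $X$, and hence $S_w\subseteq D$.

Let $u_1<\dots<u_n$ be the nodes $u<w$ outside $S_w$ with $u\leftrightarrow w$. None of them is a parent of a node of $S_w$. Therefore the function

$$t_w=\log\bar f_w+\sum_{u\in S_w\setminus\{w\}}m_{uw}$$

depends on no $u_j$, and $m_{u_iw}$ depends on no $u_j$ with $j>i$.

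Let $E_u$ be the operator that averages a function over $u$ with the weights $\bar f_u$, holding all other variables fixed. Since $u_i$ is not a parent of $w$, we have $E_{u_i}m_{u_iw}=0$. Put $K_j=E_{u_j}\cdots E_{u_n}$, with $K_{n+1}$ the identity. By (10),

$$K_jc_w=t_w+\sum_{i<j}m_{u_iw}+O(\epsilon^3).$$

So the summand for $w$ in (9), with $S=D$, equals

$$K_1c_w+\sum_{j:\ u_j\in D}(K_{j+1}-K_j)c_w\tag{11}$$

up to $O(\epsilon^3)$.

In the operators we may replace $\bar f_u$ by the conditional law of $u$ given its observed parents under $P$, which is $\bar f_u(1+O(\epsilon^2))$. This changes (11) by $O(\epsilon^4)$, because every such average fixes $t_w$, and $c_w-t_w=O(\epsilon^2)$. The estimator sums (11) over $w\in D$, exponentiates, and sums over the values of $D\setminus Y$. The nodes outside $D\cup X$ are set to arbitrary values. Its error is $O(\epsilon^3)$.

Suppose the entries of $P$ change by factors within $e^{\pm\delta}$. Then each $c_w$ changes by at most $2\delta$, and (11) contains at most $2N-1$ averages of $c_w$. The change in the averaging weights contributes $O(\delta\epsilon^2)$, for the reason just given. So the condition number is at most $4N^2+O(\epsilon^2)$.

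**A fan.** By starting at its last node in $X$, we may assume that $v_1,\dots,v_k\notin X$. Let all observed nodes be $\pm1$ bits. Put an independent uniform sign $\xi_i$ in a common hidden parent of $v_i$ and $w$. Let $\chi_0=v_0$, and let $\chi_i=v_i-v_{i-1}/2$ for $i\ge1$. Use the mechanisms

$$f_{v_0}=\tfrac12(1+\delta\xi_0\chi_0),\qquad f_{v_i}=\tfrac12\big(1+\tfrac12v_iv_{i-1}\big)(1+\delta\xi_i\chi_i)\quad(i\ge1),$$

$$f_w=\tfrac12\Big(1+w\Big(\delta\sum_{i=0}^k2^{i-k}\xi_i-\delta^2v_k\Big)\Big).$$

Along a directed path from $w$ to $Y$ avoiding $X$, let each node copy the previous one with probability $3/4$. Let all other nodes be uniform. This is an $O(\delta)$-model.

Averaging over the signs shows that its observed distribution is the one for $\delta=0$, multiplied by

$$1+\delta^2w\Big(\sum_{i=0}^k2^{i-k}\chi_i-v_k\Big).$$

The sum telescopes to $v_k$, so this factor is $1$. An intervention on $X$ that sets $v_0=1$ removes the term $i=0$, and gives $w$ the mean $-2^{-k}\delta^2$. A fixed nonzero fraction of this mean reaches $Y$. Hence $W(\epsilon)=\Omega(\epsilon^2)$. □

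## 4 Conclusion

Exact identifiability has a polynomial-time test, a complete calculus, and formulas whose condition numbers have a computable bound. We have shown that all three fail for identification to first order in the strengths of the weak edges. A classification of graphs by their sensitivity to model error must therefore be restricted to special classes, such as that of Proposition 1.3.

Our construction uses weak observed edges, and it uses hidden edges of unrestricted strength to hold the stacks. We do not know whether first-order identifiability is decidable when $R\subseteq H$, or when the number of weak edges is bounded. For $R=H$, it remains open to find the exact order of the ambiguity in graphs without a fan.

## A Proof of Lemma 2.1

First replace $\mathcal M$ by a one-tape machine that works in rounds. In each round it simulates one step of $\mathcal M$, and then travels across all the cells visited so far, adding a new cell at each end. After $t$ rounds it has visited $\Theta(t)$ cells and taken at least $t^2/2$ steps. We simulate this machine, keeping the visited cells to the left and right of its head on the two stacks.

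**Symbols.** The *data symbols* of $\Gamma_i$ are $\bot_i$ and the pairs $(a,j)$, where $a$ is a tape letter and $j\in\mathbb Z_3$ is a label. The arcs among them are $\bot_i\to(a,0)$ and $(a,j)\to(a',j+1)$.

An *instruction* consists of a phase in $\{1,2,3,4\}$, a machine state, a scanned letter, and the data symbols recorded so far in the current step. An instruction of odd phase works on the first stack and is a symbol of $\Gamma_2$. One of even phase works on the second stack and is a symbol of $\Gamma_1$. Each data symbol has an arc to each instruction in its own graph, and instructions have no outgoing arcs. There are no loops or 2-cycles.

**A machine step.** Phases 1 and 2 record the top data symbols of the two stacks. Phases 3 and 4 update the stacks. The stack that the head moves away from receives the written letter, with the label that can follow its recorded top. The other stack loses its recorded top, unless that is the root. The removed letter, or a blank if none was removed, is scanned in the next step.

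**Moves.** At $(\bot_1,\bot_2)$, push the initial instruction. At a position consisting of an instruction $q$ and a data symbol $b$, use the first of the following rules that fits.

1. If the state of $q$ is halting, there is no move. The position is rejecting if that state is.
2. If $q$ is to push the data symbol $b'$, and $b\to b'$ is an arc, push $b'$.
3. If $q$ is to pop the data symbol $b$, pop it. There is one such move for each in-neighbour of $b$.
4. Otherwise, push the next instruction on top of $b$.

At a position consisting of two instructions, pop the one whose phase immediately precedes the other's in cyclic order. There are no further moves.

At most one move applies to any configuration. Consecutive data symbols on a stack are distinct, so rules 2 and 3 are each followed by rule 4.

From any configuration, within a bounded number of moves the system either stops or begins a step at phase 1. From then on it simulates the machine faithfully, and a complete step never decreases the total number of data symbols. So the height drops by at most a constant along any sequence of moves, and each configuration can be reached from only finitely many others.

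Finally, each simulated step includes a pop, and along the run the height differs from the number of visited cells by at most a constant. This gives properties 2 and 3. □
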